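# Non-backtracking spectrum of random graphs with arbitrary edge probabilities: percolation and the Ramanujan property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordenave, Lelarge and Massoulié located the large eigenvalues of the non-backtracking matrix of the sparse stochastic block model, where edge probabilities are of order $1/n$. We extend their theorem to sparse random graphs whose independent edges have probabilities of any size, with no assumption of low rank, delocalization or expansion. If the expected number of paths grows at rate at most $\alpha$ and short cycles are far apart, the spectrum outside the disc of radius $\sqrt\alpha$ is governed by the non-backtracking matrix weighted by the edge probabilities. For bond percolation with parameter $p$ on any $d$-regular graph of girth $\gg\log\log n$, the outliers match, one by one, $p$ times the non-backtracking eigenvalues of that graph. Among models of bounded degree, the scale $\log\log n$ is optimal.

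## 1 Introduction

Give each edge of a finite simple graph both orientations, and write $e^{-1}=(e_2,e_1)$ for the reverse of $e=(e_1,e_2)$. The non-backtracking matrix of the graph has entries
$$B_{ef}=\mathbf 1(e_2=f_1)\,\mathbf 1(f\neq e^{-1}).$$

We study $B$ for a random graph $G$ on $n$ vertices in which each pair $\{u,v\}$ is present independently with probability $p_{uv}\in[0,1]$. The pairs with $p_{uv}>0$ form the *host graph* $H$. Let $K$ be the non-backtracking matrix of $H$, and set
$$\bar B_{ef}=\sqrt{p_e}\,K_{ef}\sqrt{p_f}.$$

Informally, our result is the following. Suppose that the expected number of paths of length $j$ from any vertex is $O(\alpha^j)$, and that no two short cycles of $G$ are close. Then $B$ and $\bar B$ have asymptotically the same eigenvalues outside the disc of radius $\sqrt\alpha$, however many there are. Since $\bar B$ is not normal, the statement in full generality involves its pseudospectrum. Under a simple condition on the probabilities, the outliers are real and match one by one, and isolated outliers have explicit eigenvectors.

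### Block models and their extensions

For the stochastic block model with equal mean degrees $\alpha$, Bordenave, Lelarge and Massoulié [4, Theorem 4] proved that the outliers of $B$ converge to the eigenvalues of the mean adjacency matrix $\bar A=(p_{uv})$ of modulus larger than $\sqrt\alpha$. They also described the eigenvectors. Degree corrections were added in [7].

The most general extension we know is due to Stephan and Massoulié [15]. It allows weights and slowly growing degrees, which we do not treat. It needs $\max p_{uv}\le n^{-1+o(1)}$, and it needs $\bar A$ to have rank $n^{o(1)}$ and delocalized eigenvectors. We remove these three conditions. When probabilities are of order one, $\bar A$ no longer gives the right answer: for percolation on a $d$-regular graph its top eigenvalue is $pd$, whereas that of $B$ is close to $p(d-1)$.

For centered weights, spectral radius bounds appear in [2] and [13]. The latter paper treats random signs on a regular graph that is tangle-free at radius $\gg(\log\log n)^2$. McKenzie [12] recently proved the lower bound $\sqrt\alpha-o(1)$ conjectured in [4].

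### Percolation and the Ihara zeta function

The top eigenvalue of $K$ was related to the percolation threshold of $H$ in [8, 9]. Our result concerns the other eigenvalues as well. In terms of the zeta function $\zeta_G(z)=\det(I-zB)^{-1}$, it says that, for percolation on a regular graph of large girth, the poles of $\zeta_G$ in $|z|<\alpha^{-1/2}$ are asymptotically those of $z\mapsto\zeta_H(pz)$.

### Weak Ramanujan property

By [4, Theorem 3], an Erdős–Rényi graph satisfies $\lambda_1(B)=\alpha+o(1)$ and $|\lambda_2(B)|\le\sqrt\alpha+o(1)$. We show that the complete graph can be replaced by any non-bipartite Ramanujan graph of fixed degree and girth $\gg\log\log n$, such as those of [10].

### Organization

Section 2 contains preliminaries and Section 3 the results. Section 4 gives the algebraic tools. Section 5 reduces the theorems to two propositions, which are proved in Sections 7 and 8 from the local estimates of Section 6.

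The proof does not use the trace method. We decouple the middle factor of a long matrix product and apply the matrix Bernstein inequality to it. This halves the length of the product at a polylogarithmic cost. Decoupling followed by iteration of a matrix inequality is a known method [1, 18], in which the degree drops by one at each step. Our use of Markov's polynomial inequality is in the spirit of [6]. The reduction of outliers to a smaller determinant follows [3, 16].

## 2 Preliminaries on non-backtracking matrices

### 2.1 Weighted walks

Let $x_g$ be the indicator that the edge $g$ of $H$ belongs to $G$, and let $y_g=x_g-p_g$. Let $X,P,Y$ be the corresponding diagonal matrices, indexed by the oriented edges of $H$. Then $\bar B=P^{1/2}KP^{1/2}$, and we identify $B$ with $XKX$. The nonzero eigenvalues of $B$ and $\bar B$ are those of $KX$ and $KP$, with the same algebraic multiplicities.

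Let $J$ be the permutation matrix of $e\mapsto e^{-1}$. It commutes with $X,P,Y$, and $K^T=JKJ$. For a diagonal matrix $W$ put
$$\mathcal K_j(W)=K(WK)^j .$$
Its $(e,f)$ entry is the sum of $W_{g_1}\cdots W_{g_j}$ over non-backtracking walks $(e,g_1,\dots,g_j,f)$.

We set
$$\Omega=P+X,\qquad \|T\|_\Omega=\|\Omega^{1/2}T\Omega^{1/2}\|,\qquad \Delta_G=2+\max_v\sum_u(p_{uv}+x_{uv}).$$
Entrywise, $\Omega^{1/2}K\Omega^{1/2}$ is at most a direct sum of rank one matrices, one per vertex. This gives $\|K\|_\Omega\le\Delta_G$, and likewise $\|\bar B\|\le\max_v\sum_up_{uv}$.

For $A\subset E(H)$, let $Y_A$ be $Y$ with the entries outside $A$ set to zero. Since $|Y_A|\le\Omega$,
$$\|TY_AT'\|_\Omega\le\|T\|_\Omega\|T'\|_\Omega. \tag{1}$$

### 2.2 Tangles

As in [4, 14], a graph is *$L$-tangle-free* if each ball of radius $L$ spans at most one cycle, and *$L$-tangled* otherwise. We use two standard facts.

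* **(T1)** In an $L$-tangle-free graph, two given vertices are joined by at most two non-backtracking walks of any given length $j\le L$. Indeed, such a walk is determined by the direction in which it turns around the cycle.
* **(T2)** An $L$-tangled graph has an $L$-tangled subgraph with at most $4L+2$ edges. Take two edges outside a breadth-first tree of a tangled ball, and the four tree paths to their endpoints.

## 3 Main results

We order eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Given $\alpha$ and $\varepsilon>0$, let $\lambda_k^+(T)$ be the $k$-th largest eigenvalue of $T$ in $(\sqrt\alpha+\varepsilon,\infty)$. If there are fewer than $k$ of them, put $\lambda_k^+(T)=\sqrt\alpha+\varepsilon$. Let $\lambda_k^-(T)=-\lambda_k^+(-T)$.

### 3.1 Percolation on regular graphs

**Theorem 1.** *Fix $d\ge3$ and $p\le1$ with $\alpha=p(d-1)>1$. Let $H$ be any $d$-regular $L$-tangle-free graph on $n$ vertices, where $\log\log n\ll L\le\log n$. Form $G$ by keeping each edge with probability $p$. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, all eigenvalues of $B$ of modulus larger than $\sqrt\alpha+\varepsilon$ are real, and*
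$$\sup_{k\ge1}|\lambda_k^\pm(B)-\lambda_k^\pm(pK)|\le e^{-cL}.$$
*Moreover, for each fixed $k$, in probability,*
$$|\lambda_k(B)|=\max\big(p|\lambda_k(K)|,\sqrt\alpha\big)+o(1).$$

Thus $|\lambda_2(B)|\to\sqrt\alpha$ if and only if $p|\lambda_2(K)|^2\le d-1+o(1)$. For a non-bipartite Ramanujan host this holds at every supercritical $p$. The lower bound $\sqrt\alpha-o(1)$ in the last display is taken from [12].

### 3.2 Arbitrary edge probabilities

Fix $\alpha\ge1$ and $D\ge1$. Let $d_H$ be the maximum degree of $H$, let $\Delta=16+\min(d_H,\log n)$, and let $L=L(n)\le\log n$ be an integer. Our hypotheses are the following.

* **(H1)** For each vertex $v$ and each $j\le L$, the expected number of self-avoiding paths of length $j$ from $v$ in $G$ is at most $D\alpha^j$.
* **(H2)** $\mathbb P(G\text{ is }L\text{-tangled})\le e^{-L}$, and $L\gg(\log\Delta)^3\log\log n$.
* **(H3)** Either (a) $\sum_up_{uv}^2\le\alpha/4$ for all $v$, or (b) all nonzero $p_{uv}$ have a common value $p$, and $p^2(d_H-1)\le\alpha$.

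For hosts of bounded degree, the condition on $L$ is $L\gg\log\log n$. For any host, $L\gg(\log\log n)^4$ suffices. We put
$$L_*=L/(\log\Delta)^2,\qquad h=\log\log n\cdot\log\log\Delta,$$
so that $h=o(L_*)$. The following is our main theorem.

**Theorem 2.** *Assume (H1), (H2) and (H3), and fix $\varepsilon>0$.*

*(i) There is $c>0$ such that, with high probability, all eigenvalues of $B$ and $\bar B$ of modulus larger than $\sqrt\alpha+\varepsilon$ are real, and*
$$\sup_{k\ge1}|\lambda_k^\pm(B)-\lambda_k^\pm(\bar B)|\le e^{-cL_*}.$$

*(ii) Let $\mu$ be a simple eigenvalue of $\bar B$ with $|\mu|\ge\sqrt\alpha+2\varepsilon$, at distance at least $\varepsilon$ from the other eigenvalues, and let $KP\chi=\mu\chi$ with $\chi\ne0$. With high probability, $B$ has exactly one eigenvalue within $\varepsilon/2$ of $\mu$. Its unit eigenvector $\xi$ is asymptotically aligned with $B^\ell\chi$ for any $\ell$ with $h\ll\ell\ll L_*$. The correlation $|\langle\xi,XJ\chi\rangle|/\|XJ\chi\|$ is bounded away from zero in probability.*

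The last assertion means that the reciprocal of the correlation is tight. Without (H3) we have the following statement.

**Theorem 3.** *Assume (H1) and (H2), fix $\varepsilon,M>0$, and let*
$$\mathcal S=\{\lambda:\ |\lambda|\ge\sqrt\alpha+\varepsilon,\ \|(\lambda-\bar B)^{-1}\|\le M\}.$$
*There is $C$ such that the following holds with high probability. For all $\lambda\in\mathcal S$, $\|(\lambda-B)^{-1}\|\le e^{Ch}$. The matrices $B$ and $\bar B$ have the same number of eigenvalues in every open subset of $\mathbb C\setminus\{0\}$ whose boundary lies in $\mathcal S$.*

**Example 1 (block models).** Consider the model of [4], with positive limiting block proportions and no condition on the mean degrees. Let $\mu_1>1$ be the top eigenvalue of the mean progeny matrix. The row sums of $\bar A^j$ are at most $C(\mu_1+o(1))^j$, so (H1) holds for every $\alpha>\mu_1$. Condition (H3a) is clear.

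By (T2), a tangled graph contains a connected subgraph of minimum degree at least two with $k\le4L+1$ vertices and $k+1$ edges. There are $O(k^2)$ isomorphism types of such graphs. So $\mathbb P(G\text{ is }L\text{-tangled})\le C^L/n$, and (H2) holds with $L=\lfloor c\log n\rfloor$.

By Lemma 4 and formula (4) below, the outliers of $\bar B$ are within $O(1/n)$ of the corresponding eigenvalues of $\bar A$. Letting $\alpha\downarrow\mu_1$ recovers the eigenvalue statement of [4, Theorem 4]. Our eigenvectors take the form $B^\ell\chi$, and we do not address their mutual orthogonality. For this particular model, [15] gives a better rate.

**Example 2 (the scale $\log\log n$ is optimal).** Fix $k\ge1$, and let $N$ be the largest even integer below $(\log_2n)/(3k)$. Take a cubic graph on $N$ vertices with girth at least $c\log N$ [5], and replace each edge by a path of length $k$. Let $H$ consist of as many disjoint copies as fit in $n$ vertices, and take $p=1/2$.

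Then (H1) and (H3b) hold with $\alpha=1$, and $\|\bar B\|\le1$. The girth is at least $(ck-o(1))\log\log n$. Each of the order $n/\log n$ copies survives intact with probability at least $n^{-1/2}$. So with high probability $B$ has the eigenvalue $2^{1/k}>1$. Since $k$ is arbitrary, no condition $L\ge C\log\log n$ suffices in Theorems 2 and 3.

### 3.3 Notation

The constants $C,c>0$ may change from line to line and depend only on $\alpha,D,\varepsilon,M$. We take $n$ large, and abbreviate "with probability tending to one" by w.h.p. Absolute values and inequalities between matrices are entrywise. We write $\delta_e$ for a coordinate vector and $\Pi_g$ for the projection on the two orientations of an edge $g$. The largest Euclidean norms of a column and of a row of $T$ are $\operatorname{col}(T)$ and $\operatorname{row}(T)$.

By (H1), $\mathbb Ee^{\deg v}\le C$, so $\mathbb E\Delta_G^k\le(C(k+\log n))^k$. Also $\Delta_G\le2+2d_H$. Therefore
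$$\mathbb E\Delta_G^k\le\Delta^{Ck}\quad(1\le k\le\log^2n),\qquad \mathbb P(\Delta_G>\Delta^C)\le1/n. \tag{2}$$

## 4 Algebraic tools: removing the outliers of $\bar B$

The first lemma is of a classical type; see [11].

**Lemma 4.** *Let $F(\lambda)=\lambda-A-E(\lambda)$ on $|\lambda|>\rho$, where $A$ is real symmetric. Suppose that $E$ is analytic, symmetric, real for real $\lambda$, and Lipschitz with constant $1-\gamma<1$.*

*(i) $\|F(\lambda)^{-1}\|\le1/(\gamma|\operatorname{Im}\lambda|)$. In particular, the zeros of $\det F$ are real.*

*(ii) A zero $\mu$ has order $\dim\ker F(\mu)$. At $\mu$, $F^{-1}$ has a simple pole with real positive semidefinite residue.*

*(iii) If $\|E\|\le\delta$ and $x>\rho$, the number of zeros in $(x,\infty)$ lies between the numbers of eigenvalues of $A$ in $(x+\delta,\infty)$ and in $(x-\delta,\infty)$. The analogous statement holds on the negative axis.*

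*Proof.* We have $F(\lambda)^*=F(\bar\lambda)$. Hence the Hermitian matrix $(F(\lambda)-F(\lambda)^*)/(\lambda-\bar\lambda)$ has all its eigenvalues at least $\gamma$, which gives (i).

For real $x$ the same lower bound holds for $F'(x)$. Let $\Pi$ be the orthogonal projection on $\ker F(\mu)$. The Schur complement of $F(\lambda)$ on this kernel is $(\lambda-\mu)\Pi F'(\mu)\Pi+O(|\lambda-\mu|^2)$, which gives (ii).

The ordered eigenvalues of $F(x)$ increase strictly to $+\infty$. So the number of zeros in $(x,\infty)$ equals the number of negative eigenvalues of $F(x)$, and (iii) follows from Weyl's inequality. ∎

A real matrix $U$, possibly with no columns, is an *$(\varepsilon,M)$-frame* if
$$KPU=U\Lambda,\qquad U^TJPU=\Sigma,\qquad\|P^{1/2}U\|\le M,$$
where $\Lambda=\operatorname{diag}(\mu_i)$ is real, $|\mu_i|\ge\sqrt\alpha+\varepsilon$, and $\Sigma=\operatorname{diag}(\operatorname{sign}\mu_i)$. Given a frame, set
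$$K_0=K-U|\Lambda|U^TJ,\qquad\bar B_0=P^{1/2}K_0P^{1/2}.$$
Then $\|\Lambda\|\le\|\bar B\|\le D\alpha$, and
$$K_0^T=JK_0J,\qquad U^TJPK=\Lambda U^TJ,\qquad K_0PU=0,\qquad U^TJPK_0=0. \tag{3}$$

**Proposition 5.** *Assume (H1) and (H3), and let $\varepsilon>0$. For some $M=M(\alpha,D,\varepsilon)$ there is an $(\varepsilon,M)$-frame such that $\Lambda$ lists all eigenvalues of $\bar B$ of modulus at least $\sqrt\alpha+\varepsilon$, with algebraic multiplicity. Moreover, $\|(I-z\bar B_0)^{-1}\|\le M$ for $|z|\le1/(\sqrt\alpha+2\varepsilon)$.*

*Proof.* We start from a form of the weighted Ihara–Bass formula [19]. Let $S_{ev}=\sqrt{p_e}\,\mathbf 1(e_2=v)$, so that $\bar B=SS^TJ-PJ$ and $S^TJS=\bar A$. For $|\lambda|>1$ put $N_\lambda=(\lambda+PJ)^{-1}$ and $\mathcal H(\lambda)=I-S^TJN_\lambda S$. Then $\det(\lambda-\bar B)=\det(\lambda+PJ)\det\mathcal H(\lambda)$, and Woodbury's identity gives
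$$(\lambda-\bar B)^{-1}J=N_\lambda J+N_\lambda S\,\mathcal H(\lambda)^{-1}S^TN_\lambda .$$

In case (a), take $w(\lambda)=\lambda$. Then
$$w(\lambda)\mathcal H(\lambda)=\lambda-\bar A+S^TP^{1/2}N_\lambda P^{1/2}S. \tag{4}$$
Here $\|P^{1/2}S\|^2\le\alpha/4$ and $\|P\|\le\sqrt\alpha/2$. By the resolvent identity, the last term has Lipschitz constant at most $\alpha/(2\rho-\sqrt\alpha)^2$ on $|\lambda|>\rho$.

In case (b), take $w(\lambda)=\lambda-p^2/\lambda$. With $\mathrm{Deg}$ the degree matrix of $H$,
$$w(\lambda)\mathcal H(\lambda)=\lambda-\bar A+p^2(\mathrm{Deg}-I)/\lambda .$$
The last term has Lipschitz constant at most $\alpha/\rho^2$.

In both cases Lemma 4 applies to $w\mathcal H$ with $\rho=\sqrt\alpha+\varepsilon/3$. It gives
$$\|(\lambda-\bar B)^{-1}\|\le C/|\operatorname{Im}\lambda|\qquad(|\lambda|>\rho). \tag{5}$$
It also shows that each eigenvalue $\mu$ with $|\mu|>\rho$ is real and is a simple pole of the resolvent. Since $w(\mu)$ has the sign of $\mu$, its spectral projection has the form $\operatorname{sign}(\mu)\sum v_iv_i^TJ$, where the $v_i$ are a real basis of the eigenspace. These projections are idempotent and annihilate one another, so $v_i^TJv_j=\operatorname{sign}(\mu_i)\delta_{ij}$.

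Choose $\rho_0\in(\rho,\sqrt\alpha+\varepsilon/2)$ that is not the modulus of an eigenvalue. On $|\lambda|=\rho_0$ we have $|\lambda-\rho_0^2/\lambda|=2|\operatorname{Im}\lambda|$. Integrate $(\lambda-\rho_0^2/\lambda)(\lambda-\bar B)^{-1}J$ over the boundary of the annulus $\rho_0<|\lambda|<\rho_0+D\alpha$. By (5),
$$\Big\|\sum_{|\mu_i|>\rho_0}\big(|\mu_i|-\rho_0^2/|\mu_i|\big)v_iv_i^T\Big\|\le C.$$
All coefficients are positive, and those with $|\mu_i|\ge\rho_1:=\sqrt\alpha+\varepsilon$ are at least $\varepsilon/2$. The corresponding vectors $P^{-1/2}v_i$ are therefore the columns of an $(\varepsilon,C)$-frame. Their total spectral projection $\Pi$ has norm at most $C$.

Finally, $\bar B_0=\bar B(I-\Pi)$. Its resolvent $(\lambda-\bar B)^{-1}(I-\Pi)+\Pi/\lambda$ is analytic on $|\lambda|\ge\rho_1$ and satisfies (5). The maximum principle, applied to $(\lambda-\rho_1^2/\lambda)(\lambda-\bar B_0)^{-1}$ on this region including infinity, gives the last claim. ∎

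We also need a polynomial with which to sum a Neumann series beyond its disc of convergence. For $\eta\in(0,1)$ let
$$\mathcal D=\{t\in\mathbb C:|t|+|1-t|\le1+\eta/2\},\qquad\|\varphi\|_{\mathcal D}=\max_{t\in\partial\mathcal D}|\varphi(1/t)|.$$

**Lemma 6.** *There is a real polynomial $\Phi$ with $\Phi(0)=0$, $\|\Phi\|_{\mathcal D}\le1$, and $\Phi\ge2$ on $[1,\infty)$.*

*Proof.* The set $\mathcal C=\{0\}\cup\{1/t:t\notin\operatorname{int}\mathcal D\}$ is compact and disjoint from $[1,\infty)$. Let $b=2+2\max_{\mathcal C}|\zeta|$. The complement of $\mathcal C\cup[1,b]$ is connected. Runge's theorem gives a polynomial $\psi$ with $|\psi|\le1/4$ on $\mathcal C$ and $|\psi-2|\le1/4$ on $[1,b]$. By symmetry we may take it real. Set $\Phi(\zeta)=(\psi(\zeta)-\psi(0))^2+2(\zeta/b)^2$. ∎

## 5 Proof strategy for Theorems 1, 2 and 3

### 5.1 Two propositions

From now on we assume (H1) and (H2), and fix $\varepsilon$, $M$ and an $(\varepsilon,M)$-frame $U$. Choose $\eta\in(0,1)$ so that
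$$r=\frac{1+\eta}{\sqrt\alpha+\varepsilon}\qquad\text{satisfies}\qquad\theta:=r\sqrt\alpha<1,$$
and take $\Phi$ from Lemma 6. For small constants $c_1,c_2$, chosen in that order, set
$$s=\lfloor c_1L/\log\Delta\rfloor,\qquad a=\lfloor c_2s/\log\Delta\rfloor .$$
Thus $a$ is of order $L_*$, and $h=o(a)$. Let
$$\mathcal U=\{z:\ |z|\le1/(\sqrt\alpha+\varepsilon),\ \|(I-z\bar B_0)^{-1}\|\le M\}.$$
For $z\in\mathcal U$ define the deterministic matrix $R=(I-zK_0P)^{-1}zK_0$, and let $Z=RY$. Then $R^T=JRJ$, and
$$I-zK_0(P+tY)=(I-zK_0P)(I-tZ). \tag{6}$$
We use the polynomials
$$\varphi_b(\zeta)=\frac{\Phi(\zeta)^b}{\zeta},\qquad\Psi(\zeta)=\frac{1-\Phi(\zeta)^a/\Phi(1)^a}{1-\zeta},$$
and put $T_b=\varphi_b(Z)R$. Note that $T_bY=\Phi(Z)^b$ and $T_{b+b'}=T_bYT_{b'}$.

**Proposition 7.** *For every $z\in\mathcal U$:*

*(i) $\mathbb E\|T_b\|_\Omega\le e^{Ch}(3/2)^b$ for $1\le b\le a$;*

*(ii) $\mathbb E\|U^TJY\Psi(Z)U\|\le e^{-a}$.*

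**Proposition 8.** *Let $\chi$ be a column of $U$, with eigenvalue $\mu$. There is an event $\mathcal E$ of probability $1-o(1)$ such that, with the convention $B^0=X$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|B^{j+1}\chi-\mu B^j\chi\|\big]\le C(j+1)\alpha^{j/2}\qquad(0\le j\le a).$$

We first deduce the theorems from these two statements.

**Corollary 9.** *W.h.p., for all $z\in\mathcal U$, the matrix (6) is invertible for every $t\in[0,1]$, we have $\|(I-Z)^{-1}R\|_\Omega\le e^{Ch}$, and*
$$E(z):=U^TJY(I-Z)^{-1}U\qquad\text{satisfies}\qquad\|E(z)\|\le e^{-cL_*}.$$

*Proof.* A neighborhood of $\mathcal U$ of constant width lies in the corresponding set with parameters $(\varepsilon/2,2M)$. We use Proposition 7 with those parameters. The norm of an analytic matrix function is subharmonic, so its supremum on $\mathcal U$ is at most $C$ times its integral over that neighborhood. By Markov's inequality, w.h.p., for all $z\in\mathcal U$ and $b\le a$,
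$$\|T_b\|_\Omega\le e^{Ch}(7/4)^b,\qquad\|U^TJY\Psi(Z)U\|\le e^{-a/2}.$$

Let $\hat Z=\Omega^{1/2}Z\Omega^{-1/2}$. By (2) and the crude bound (8) below, w.h.p. $\|\hat Z\|$, $\|R\|_\Omega$ and $\|\Omega^{1/2}U\|$ are at most $e^{Ch}$. Also $\|\Phi(\hat Z)^b\|\le\|T_b\|_\Omega$, so $\|\Phi(\hat Z)^a\|\le(15/8)^a$.

Thus $\Phi(Z)$ has spectral radius less than $2$, and $Z$ has no eigenvalue in $[1,\infty)$. This proves invertibility. By submultiplicativity, $\sum_{b\ge0}2^{-b}\|\Phi(\hat Z)^b\|\le e^{Ch}$. Since $1-\zeta$ divides $\Phi(1)-\Phi(\zeta)$, we get $\|(I-\hat Z)^{-1}\|\le e^{Ch}$. The bound on $E$ follows from
$$(I-Z)^{-1}=\Psi(Z)+\Phi(1)^{-a}\Phi(Z)^a(I-Z)^{-1}.\qquad∎$$

### 5.2 Proof of Theorem 3

Use the empty frame, so that $K_0=K$, and replace $M$ by $1+D\alpha M$ in the definition of $\mathcal U$. Then $z=1/\lambda\in\mathcal U$ for all $\lambda\in\mathcal S$. The resolvent bound follows from Corollary 9 and the identity
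$$(I-zB)^{-1}=I+X(I-Z)^{-1}RX.$$
As $t$ goes from $0$ to $1$, the eigenvalues of $K(P+tY)$ move continuously and never meet $\mathcal S$. This gives the equality of the counts. ∎

### 5.3 Proof of Theorem 2

Take the frame of Proposition 5 with parameter $\varepsilon/4$. Corollary 9 then applies on the disc $|z|\le1/(\sqrt\alpha+\varepsilon/2)$.

*(i)* By (3) and (6), $(I-zK_0X)^{-1}U=(I-Z)^{-1}U$ and $U^TJPZ=0$. Hence
$$U^TJX(I-zK_0X)^{-1}U=\Sigma+E(z). \tag{7}$$
This shows that $E(z)$ is symmetric, and real for real $z$. Since $K=K_0+U|\Lambda|U^TJ$,
$$\det(I-zKX)=\det(I-zK_0X)\,\det\big(I-z|\Lambda|(\Sigma+E(z))\big).$$
The first factor does not vanish. So the eigenvalues of $B$ in $|\lambda|>\sqrt\alpha+3\varepsilon/4$ are, with multiplicity, the zeros of
$$\det\big(\lambda-\Lambda-|\Lambda|^{1/2}E(1/\lambda)|\Lambda|^{1/2}\big).$$
By Cauchy's estimate, the last term has norm and Lipschitz constant at most $Ce^{-cL_*}$ on this region. Lemma 4 gives the claim.

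*(ii)* Normalize $\chi$ to be a column of $U$, and put $u=\mu^{-\ell}B^\ell\chi$. Since $\mathbb E\|X\chi\|^2\le C$ and $|\mu|\ge\sqrt\alpha+2\varepsilon$, Proposition 8 shows that $\|u\|$ is tight.

By (7) and the resolvent identity, on a small fixed disc around $0$,
$$U^TJX(I-zKX)^{-1}U=\big(I-z(\Sigma+E)|\Lambda|\big)^{-1}(\Sigma+E)=(I-z\Lambda)^{-1}\Sigma+O(e^{-cL_*}).$$
Comparing coefficients of $z^\ell$ gives
$$\langle XJ\chi,u\rangle=\operatorname{sign}\mu+O(C^\ell e^{-cL_*})=\pm1+o(1).$$
So $1/\|u\|$ is tight, and $u$ has the claimed correlation with $XJ\chi$.

With $\Pi$ as in the proof of Proposition 5,
$$(\lambda-\bar B)^{-1}=(\lambda-\bar B_0)^{-1}(I-\Pi)+P^{1/2}U(\lambda-\Lambda)^{-1}\Sigma U^TP^{1/2}J .$$
This is bounded on the circle $|\lambda-\mu|=\varepsilon/2$. By Theorem 3, w.h.p. the circle encloses exactly one eigenvalue of $B$. Its spectral projection $\Pi_B$ satisfies
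$$\|\Pi_Bu-u\|=\Big\|\frac1{2\pi i}\oint\frac{(\lambda-B)^{-1}(B-\mu)u}{\lambda-\mu}\,d\lambda\Big\|\le e^{Ch}\|(B-\mu)u\|.$$
Since $\ell\gg h$, Proposition 8 shows that this tends to zero in probability. Thus $u$ is asymptotically aligned with $\xi$. ∎

### 5.4 Proof of Theorem 1

Here (H1) holds with $D=3/2$, and (H2) and (H3b) are immediate. Since $\bar B=pK$, the first assertion is Theorem 2(i).

For the second, it remains to show that $|\lambda_k(B)|\ge\sqrt\alpha-o(1)$. By [12, Corollary 2.4], this holds for graphs of bounded degree that converge locally in probability to a unimodular Galton–Watson tree with mean forward offspring $\alpha>1$.

In $H$, distinct cycles of bounded length have disjoint neighborhoods of radius $L/4$, whose sizes tend to infinity. So there are $o(n)$ such cycles, and $H$ converges locally to the $d$-regular tree. By Chebyshev's inequality, $G$ converges locally in probability to the percolation cluster of that tree. Its mean forward offspring is $p(d-1)=\alpha$. ∎

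## 6 Local structure of random graphs

### 6.1 Crude bounds

We have $U=KPU\Lambda^{-1}$ and $R=zK_0+z^2K_0P^{1/2}(I-z\bar B_0)^{-1}P^{1/2}K_0$. So, with $\kappa=C\Delta_G^4$,
$$\|\Omega^{1/2}U\|\le\kappa,\qquad\|R\|_\Omega\le\kappa/2. \tag{8}$$
We take $C$ large enough that the circle $|t|=1/\kappa$ lies in $\mathcal D$.

Put $Z_A=RY_A$. By Cauchy's formula, the coefficients of a polynomial $\varphi$ of degree $k$ are at most $C^{k+1}\|\varphi\|_{\mathcal D}$. Hence (1) gives
$$\|\varphi(Z_A)R\|_\Omega\le\kappa^{C(k+1)}\|\varphi\|_{\mathcal D}. \tag{9}$$
The bounds (8) and (9) remain true if one or both outer factors $\Omega^{1/2}$ are replaced by coordinate vectors, because the same is true of the bound on $K$.

We write $\omega$ for any quantity of the form $\Delta^{Ca}\theta^s$. This form is preserved under multiplication by $\Delta^{Ca}$, and so under multiplication by $(\log n)^C$ or $C^a$. Only finitely many constants $C$ occur, and none depends on $c_2$. We choose $c_2$ so small that every such $\omega$ is at most $e^{-a}$.

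### 6.2 Coupling

Fix $A\subset E(H)$ and an integer $q>4/\eta$. A *resample* $G'$ of $G$ is built as follows. Draw $\tau$ uniformly from $\{1/q,\dots,(q-1)/q\}$. Independently for each $g\in A$, keep the value $x_g$ with probability $\tau$. Draw all remaining edge variables afresh. Then $G'$ has the law of $G$. Define
$$\mathcal M_j=\mathbb E[\mathcal K_j(X')\mid G].$$

**Lemma 10.** *Let $A'$ be $A$, or $A$ with one edge removed. For all $t\in\mathcal D$ and $j\ge0$,*
$$|\mathcal K_j(P+tY_{A'})|\le q^2(1+\eta)^j\mathcal M_j .$$

*Proof.* The interval from $|t|/(1+\eta)$ to $1-|1-t|/(1+\eta)$ has length at least $\eta/4$. So its interior contains a possible value $\tau_0$ of $\tau$. Let $\pi_g=\mathbb P(x'_g=1\mid G,\tau=\tau_0)$.

The weight of an edge $g\in A'$ is $(1-t)p_g+tx_g$, which has modulus at most $(1+\eta)\pi_g$. The weight of an edge $g\notin A$ is $\pi_g$. The removed edge has weight $p_g\le\min(1,q\pi_g)$.

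Since $\pi_g\le1$, the weight of a walk has modulus at most $q(1+\eta)^j\prod\pi_g$, where the product is over its distinct inner edges. That product is the conditional probability that these edges all lie in $G'$. Finally, $\mathbb P(\tau=\tau_0)\ge1/q$. ∎

Let $m$ be the diagonal matrix whose entry at either orientation of $g$ is
$$m(g)=\sum_{j<s}r^j\sum_{e,f\text{ orientations of }g}\mathcal M_j(e,f).$$
It measures the walks that return to $g$. For a matrix $V$ with rows indexed by oriented edges, put
$$[V]=\max_{0\le i,j\le s}\alpha^{-(i+j)/2}\,\big\|\Omega^{1/2}(KP)^i\mathcal M_j|V|\big\| .$$

**Lemma 11.** *If $c_1$ is small enough, then for each $A$ there is an event $\mathcal E_A$ of probability at least $1-e^{-L/6}$ on which*
$$\kappa\le\Delta^C,\qquad\max_f[\delta_f]\le(\log n)^C,\qquad[\Omega m]\le(\log n)^C .$$

*Proof.* Let $G_1,G_2$ be resamples that are independent given $G$. Let $G_3,G_4,G_5$ be independent copies of $G$. Let $\hat G$ be the union of these five graphs and $G$, with indicator matrix $\hat X$.

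*Step 1: reduction to counting walks.* Put $\mathcal N=(KX_3)^i\mathcal K_j(X_1)$. Define $m_2$ like $m$, with $\mathcal K_j(X_2)$ in place of $\mathcal M_j$. We have
$$(KP)^i\le\mathbb E(KX_3)^i,\qquad\Omega\le2\,\mathbb E[\max(X,X_k)\mid G]\quad(k=4,5).$$
Use $G_4$ for the inner factor $\Omega$ and $G_5$ for the outer weight. Jensen's inequality and entrywise monotonicity give
$$\begin{aligned}
\max_f\|\Omega^{1/2}(KP)^i\mathcal M_j\delta_f\|^2&\le2\,\mathbb E\big[\max_f\|\hat X\mathcal N\delta_f\|^2\bigm|G\big],\\
\|\Omega^{1/2}(KP)^i\mathcal M_j\Omega m\|^2&\le8\,\mathbb E\big[\|\hat X\mathcal N\hat Xm_2\|^2\bigm|G\big].
\end{aligned}\tag{10}$$

*Step 2: tangles and balls.* Given $\hat G$ and the two values of $\tau$, the edges of $\hat G$ belong to $G$ independently, each with probability at least $1/6$. By (T2) and (H2), if $4s\le L$,
$$\mathbb P(\hat G\text{ is }4s\text{-tangled})\le6^{16s+2}e^{-L}.$$

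Let $b_j(v)$ be the size of the ball of radius $j\le s$ around $v$ in $G$. Given $k$ vertices of this ball, add their paths in a breadth-first tree one after another. This produces $k$ edge-disjoint self-avoiding paths of length between $0$ and $j$, which end at the given vertices. Each starts at one of at most $kj+1$ vertices already visited. By (H1) and independence,
$$\mathbb E\,b_j(v)^k\le\big((kj+1)(j+1)D\alpha^j\big)^k .$$
We use this with $k=\lceil\log n\rceil$.

Let $\mathcal F$ be the event that $\hat G$ is $4s$-tangle-free and that, in each of the six graphs, every ball of radius $j\le s$ has size at most $(\log n)^C\alpha^j$. For small $c_1$, the two bounds give $\mathbb P(\mathcal F^c)\le e^{-L/2}$.

*Step 3: estimates on $\mathcal F$.* By (T1), the entries of $\hat X\mathcal N$ are at most $2$. By the bound on balls, each column has at most $(\log n)^C\alpha^{i+j}$ nonzero entries. This bounds both the column sums and the squared column norms.

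Next fix an oriented edge $e$ of $\hat G$. Consider the oriented edges $f$ of $\hat G$ with $\mathcal N(e,f)m_2(f)\ne0$. Every walk counted in $m_2(f)$ repeats an edge, so it contains a cycle, of length at most $s+2$. All these walks stay within distance $3s+4\le4s$ of $e_1$. Hence they all contain the same cycle.

If $f$ is at distance $k$ from this cycle in $G_2$, such a walk has at least $k$ inner edges. So $k<s$, and $m_2(f)\le Cr^k$ by (T1). There are at most $(\log n)^C\alpha^k$ such edges $f$. Therefore
$$\sum_{f\in\hat G}\mathcal N(e,f)\,m_2(f)^2\le(\log n)^C\sum_k\theta^{2k}\le(\log n)^C .$$
By Cauchy–Schwarz, $\|\hat X\mathcal N\hat Xm_2\|^2$ is at most this bound times the largest column sum of $\hat X\mathcal N$. So on $\mathcal F$ both integrands in (10) are at most $(\log n)^C\alpha^{i+j}$.

*Step 4: the complement of $\mathcal F$.* The integrands are always at most $(2+\max\deg\hat G)^{Cs}$. By (2) and Cauchy–Schwarz, their sum over $i,j$, restricted to $\mathcal F^c$, has expectation at most $\Delta^{Cs}e^{-L/4}$. For small $c_1$ this is at most $e^{-L/5}$. So its conditional expectation given $G$ is at most $1$, except with probability $e^{-L/5}$. The bound on $\kappa$ comes from (2). ∎

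We also take $c_1$ so small that $e^{-L/12}\le\theta^s$. Then (2) and Cauchy–Schwarz give
$$\mathbb E\big[\kappa^{Ca}\mathbf 1_{\mathcal E_A^c}\big]\le\omega . \tag{11}$$

### 6.3 Local approximation of polynomials in $Z$

Call a polynomial $\varphi$ *tame* if $\deg\varphi\le a\deg\Phi$ and $\|\varphi\|_{\mathcal D}\le1$.

**Lemma 12.** *Let $A'$ be $A$, or $A$ with one edge removed. On $\mathcal E_A$ the following hold for every tame $\varphi$ and every matrix $V$.*

*(i) There is a decomposition $\varphi(Z_{A'})R=\mathcal L+\mathcal R$, not depending on $V$, with*
$$|\mathcal L|\le C\sum_{j<s}r^j\mathcal M_j,\qquad\|\Omega^{1/2}\mathcal RV\|+\operatorname{row}(\mathcal RV)\le\omega[V].$$

*(ii) $\|\Omega^{1/2}\varphi(Z_{A'})RV\|\le C[V]$.*

*(iii) $\|U^TJ(Y_{A'}R)^kV\|\le\omega[V]$ for $0\le k\le a\deg\Phi$.*

*Proof.* Let $|t|=1/\kappa$ and $W=P+tY_{A'}$, so that $|W|\le2\Omega$. As in (6),
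$$R_t:=\sum_{k\ge0}t^kZ_{A'}^kR=(I-zK_0W)^{-1}zK_0 .$$
By (8), $\|R_t\|_\Omega$ and $\operatorname{row}(R_t\Omega^{1/2})$ are at most $\kappa$. From $R_t(I-zWK_0)=zK_0$ we obtain
$$R_t(I-zWK)=zK-z(I+R_tW)U|\Lambda|U^TJ .$$
Multiplying on the right by $\sum_{j<s}(zWK)^j$ gives
$$R_t=\sum_{j<s}z^{j+1}\mathcal K_j(W)+\mathcal R_t, \tag{12}$$
where
$$\mathcal R_t=z^sR_tW\mathcal K_{s-1}(W)-z(I+R_tW)U|\Lambda|\sum_{j<s}U^TJ(zWK)^j .$$

By (3), $U^TJ(WK)^j=\Lambda^{-s}U^TJP(KP)^{s-1}\mathcal K_j(W)$. Since $\|\Lambda^{-1}\|\le r$ and $(1+\eta)|z|\le r$, Lemma 10 gives
$$\|U^TJ(zWK)^jV\|\le C\theta^{s+j}[V]\qquad(j\le s). \tag{13}$$
It also gives $\|z^s\Omega^{1/2}\mathcal K_{s-1}(W)V\|\le C\theta^s[V]$. Consequently
$$\|\Omega^{1/2}\mathcal R_tV\|+\operatorname{row}(\mathcal R_tV)\le\kappa^C\theta^s[V]. \tag{14}$$

Now insert (12) in
$$\varphi(Z_{A'})R=\frac1{2\pi i}\oint_{|t|=1/\kappa}\varphi(1/t)\,R_t\,\frac{dt}t .$$
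The sum in (12) is a polynomial in $t$, so for that part we may move the contour to $\partial\mathcal D$. There $|\varphi(1/t)|\le1$ and Lemma 10 still applies. This part is $\mathcal L$. For the remainder we keep the small circle, where $|\varphi(1/t)|\le\kappa^{Ca}$, and use (14). This proves (i). Statement (ii) follows, since $\sum_jr^j\alpha^{j/2}\le C$.

For (iii), note that $U^TJPR_t=0$ by (3). Hence
$$\sum_{k\ge0}t^kU^TJ(Y_{A'}R)^k=U^TJ(I+WR_t)=\sum_{j\le s}U^TJ(zWK)^j+U^TJW\mathcal R_t .$$
Apply (13), (14) and Cauchy's estimate on $|t|=1/\kappa$. ∎

The next lemma controls the effect of short cycles. Define the block diagonal matrix
$$Q_\varphi=\sum_{g\in A}\Pi_g\,\varphi(Z_{A\setminus g})R\,\Pi_g .$$

**Lemma 13.** *On $\mathcal E_A$, for all tame $\varphi$ and $\psi$,*
$$\|\psi(Z_A)RY_AQ_\varphi\|_\Omega\le(\log n)^C,\qquad\|U^TJY_AQ_\varphi\Omega^{1/2}\|\le\omega .$$

*Proof.* Apply Lemma 12(i) with $A'=A\setminus g$ and $V=\delta_f$. The block of $Q_\varphi$ at $g$ is the sum of a block with entries bounded by $Cm(g)$ and a block of norm at most $\omega$. Both commute with $\Omega$. Thus
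$$Y_AQ_\varphi\Omega^{1/2}=V_1+\Omega^{1/2}V_2,\qquad|V_1|\le C\,\Omega m(I+J),\qquad\|V_2\|\le\omega .$$
By Lemma 11, $[V_1]\le(\log n)^C$. Use Lemma 12(ii) and (iii) for the term $V_1$, and use (8) and (9) for the term $V_2$. ∎

## 7 Norm bounds: proof of Proposition 7

### 7.1 Decoupling

**Lemma 14.** *Let $T(A),T'(A)$ be matrices whose entries are fixed polynomials of degree at most $k$ in the variables $y_g\mathbf 1(g\in A)$. Let $\|\cdot\|_*$ be a norm, which may depend on $G$. Then*
$$\mathbb E\Big\|\sum_{g\in A}y_g\,T(A\setminus g)\Pi_gT'(A\setminus g)\Big\|_*\le2(2k+1)^2\max_{S\subset A}\mathbb E\|T(A\setminus S)Y_ST'(A\setminus S)\|_* .$$

*Proof.* Put each edge of $A$ in $S$ independently with probability $\sigma$. Let $F(\sigma)$ be the average over $S$ of $T(A\setminus S)Y_ST'(A\setminus S)$. It is a polynomial in $\sigma$ of degree at most $2k+1$, and $F'(0)$ is the sum on the left.

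Markov's polynomial inequality states that a real polynomial $\psi$ of degree $j$ satisfies $|\psi'(0)|\le2j^2\max_{[0,1]}|\psi|$. By applying a norming functional, it extends to polynomials with values in any normed space. We use it for the norm $\mathbb E\|\cdot\|_*$. ∎

**Lemma 15.** *For deterministic matrices $T,T'$ of dimensions at most $n^2$, and any $S\subset E(H)$,*
$$\mathbb E\|TY_ST'\|\le C\log n\,\Big(\|TP^{1/2}\|\operatorname{row}(T')+\operatorname{col}(T)\|P^{1/2}T'\|+\operatorname{col}(T)\operatorname{row}(T')\Big).$$

*Proof.* The matrix Bernstein inequality [17, Theorem 6.1.1] states that independent centered $d_1\times d_2$ matrices $N_g$ of norm at most $b$ satisfy
$$\mathbb E\Big\|\sum N_g\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2),$$
where $v=\max(\|\sum\mathbb EN_gN_g^*\|,\|\sum\mathbb EN_g^*N_g\|)$.

Take $N_g=y_gT\Pi_gT'$ and $b=2\operatorname{col}(T)\operatorname{row}(T')$. Since $\mathbb Ey_g^2\le p_g$ and $\|\Pi_gT'\|^2\le2\operatorname{row}(T')^2$, the first variance is at most $2\operatorname{row}(T')^2\|TP^{1/2}\|^2$. The second is bounded in the same way. ∎

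### 7.2 Proof of Proposition 7(i)

Put $T_b(A)=\varphi_b(Z_A)R$ and
$$\nu_b=1+\max_{A}\max_{1\le i\le b}\mathbb E\|T_i(A)\|_\Omega .$$
We shall prove the halving inequality
$$\nu_b\le(\log n)^C\,\nu_{\lceil b/2\rceil}\qquad(b\le a). \tag{15}$$
This implies the result. Indeed, (2) and (9) give $\nu_b\le\Delta^{Cb}$, so $k$ applications of (15) yield
$$\nu_b\le(\log n)^{Ck}\Delta^{C(1+b/2^k)} .$$
It remains to choose $k=O(\log\log\Delta)$ with $\Delta^{C/2^k}\le3/2$.

We now prove (15). For $i\le3$ the crude bound suffices. For $4\le i\le a$, write $i=b+b'$ with $2\le b\le b'=\lceil i/2\rceil$. Fix $A$ and set
$$\Gamma_b=\sum_{g\in A}\big(T_b(A)-T_b(A\setminus g)\big)\Pi_g,\qquad\Gamma'_b=\sum_{g\in A}\Pi_g\big(T_b(A)-T_b(A\setminus g)\big).$$
Since $T_b(A)^T=JT_b(A)J$, we have $\Gamma_b'=J\Gamma_b^TJ$. By construction,
$$\mathcal T:=\sum_{g\in A}y_gT_b(A\setminus g)\Pi_gT_{b'}(A\setminus g)=\big(T_b(A)-\Gamma_b\big)Y_A\big(T_{b'}(A)-\Gamma'_{b'}\big). \tag{16}$$

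*The correction terms.* Telescope the product $\varphi_b=\Phi^{b-1}\varphi_1$ and use $\|\Phi\|_{\mathcal D}\le1$. This gives
$$\frac{\varphi_b(\zeta)-\varphi_b(\zeta')}{\zeta-\zeta'}=\sum_k\gamma_k\,\psi_k(\zeta)\,\tilde\psi_k(\zeta'),\qquad\sum_k|\gamma_k|\le Cb,$$
with $\psi_k,\tilde\psi_k$ tame. Such an identity implies, for any two square matrices,
$$\varphi_b(Z)-\varphi_b(Z')=\sum_k\gamma_k\,\psi_k(Z)(Z-Z')\tilde\psi_k(Z'),$$
as one checks on monomials. Since $Z_A-Z_{A\setminus g}=y_gR\Pi_g$,
$$\Gamma_b=\sum_k\gamma_k\,\psi_k(Z_A)RY_AQ_{\tilde\psi_k}.$$
By Lemma 13, $\|\Gamma_b\|_\Omega$ and $\|\Gamma'_{b'}\|_\Omega$ are at most $(\log n)^C$ on $\mathcal E_A$. Expand (16), and use (1) on $\mathcal E_A$ and (9), (11) on its complement. We get
$$\mathbb E\|T_i(A)\|_\Omega\le\mathbb E\|\mathcal T\|_\Omega+(\log n)^C\nu_{b'} .$$

*The main term.* By Lemma 14, it suffices to show that, for $S\subset A$ and $A_0=A\setminus S$,
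$$\mathbb E\|T_b(A_0)Y_ST_{b'}(A_0)\|_\Omega\le(\log n)^C\nu_{b'} . \tag{17}$$
Let
$$T=|Y_{A_0}|^{1/2}T_{b-1}(A_0),\qquad T'=T_{b'-1}(A_0)|Y_{A_0}|^{1/2}.$$
Splitting off a factor $T_1(A_0)$ at each end shows that the norm in (17) is at most $\|T_1(A_0)\|_\Omega^2\|TY_ST'\|$. On $\mathcal E_{A_0}$ this is at most $(\log n)^C\|TY_ST'\|$. The complement of $\mathcal E_{A_0}$ contributes at most $\omega$, by (11).

The matrices $T,T'$ are independent of $Y_S$, so Lemma 15 applies conditionally on them. We have
$$\|TP^{1/2}\|\le\|T_{b-1}(A_0)\|_\Omega,\qquad\|P^{1/2}T'\|\le\|T_{b'-1}(A_0)\|_\Omega .$$
On $\mathcal E_{A_0}$, Lemma 12(ii) with $V=\delta_f$ gives $\operatorname{col}(T)\le(\log n)^C$, because $\varphi_{b-1}/2$ is tame. By transposition, $\operatorname{row}(T')\le(\log n)^C$ as well. Taking expectations and using (11) once more proves (17), and hence (15). ∎

### 7.3 Proof of Proposition 7(ii)

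The absolute values of the coefficients of $\Psi$ sum to at most $C^a$. So it suffices to show that $\mathbb E\|U^TJYZ^kU\|\le\omega$ for $0\le k\le a\deg\Phi$.

Take $A=E(H)$. Since
$$Z^k-Z_{A\setminus g}^k=\sum_{i<k}Z_{A\setminus g}^i\,y_gR\Pi_g\,Z^{k-1-i},$$
we have
$$U^TJYZ^kU=\sum_gy_gU^TJ\Pi_gZ_{A\setminus g}^kU+\sum_{i<k}U^TJYQ_{\zeta^i}YZ^{k-1-i}U .$$

Each monomial $\zeta^i$ is $C^a$ times a tame polynomial, and $\|\Omega^{-1/2}YZ^{k-1-i}U\|\le\kappa^{Ca}$. By Lemma 13 and (11), the second sum has expected norm at most $\omega$.

For the first sum, apply Lemma 14 and then Lemma 15, with $T=U^TJ$ and $T'=Z_{A\setminus S}^kU$. We have $T'^{\,T}=U^TJ(Y_{A\setminus S}R)^kJ$. So Lemma 12(iii) gives $\operatorname{col}(T)\le\omega$ and $\operatorname{row}(T')\le\omega$ on $\mathcal E_{A\setminus S}$. Every term in Lemma 15 contains one of these two factors, and all factors are always at most $\kappa^{Ca}$. By (11), the first sum also has expected norm at most $\omega$. ∎

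## 8 Eigenvectors: proof of Proposition 8

Take $A=E(H)$ and $\mathcal E=\mathcal E_A$. Since $KP\chi=\mu\chi$,
$$B^{j+1}\chi-\mu B^j\chi=X\mathcal K_j(X)Y\chi .$$
The $e$-th entry of this vector is the sum of $y_f\chi(f)$ over non-backtracking walks $(e,g_1,\dots,g_j,f)$ whose first $j+1$ edges lie in $G$. We split the sum according to whether $f$ already occurs, in either orientation, among those edges.

*Walks that repeat their last edge.* For such a walk, $f$ lies in $G$. A resample keeps all the inner edges of the walk with probability at least $q^{-j}$. Hence $(\Omega m)_{ff}\ge(r/q)^j$.

On $\mathcal E$, Lemmas 11 and 12(iii) give $\|\Omega m\chi\|\le\omega$. So the restriction of $\chi$ to these edges $f$ has norm at most $\omega$. The matrix counting these walks is entrywise at most $B^{j+1}$, whose norm is at most $\Delta_G^{j+1}$. Their contribution therefore has norm at most $\omega\le1$ on $\mathcal E$.

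*The other walks.* They contribute $\sum_fy_f\chi(f)u_f$, where $u_f(e)$ counts such walks from $e$ to $f$. The vector $u_f$ is a polynomial of degree at most $j+1$ in the edge variables other than $x_f$.

Expand in the orthogonal basis formed by products of distinct variables $y_g$. Each basis element receives contributions from at most $j+2$ edges. By Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_fy_f\chi(f)u_f\Big\|^2\le2(j+2)\sum_fp_f\chi(f)^2\,\mathbb E\|u_f\|^2 .$$

Suppose that $G$ is $L$-tangle-free. Then $u_f$ has entries at most $2$ by (T1). It is supported on the ball of radius $j+1$ around $f_1$, which has no more edges than vertices. By (H1), the expected size of that ball is at most $(j+2)D\alpha^{j+1}$.

By (2) and (H2), tangled graphs contribute at most $\Delta^{Ca}e^{-L/2}\le1$ to $\mathbb E\|u_f\|^2$. Thus $\mathbb E\|u_f\|^2\le C(j+1)\alpha^j$. Since $\sum_fp_f\chi(f)^2\le M^2$, the proposition follows. ∎
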